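# Minimum-Error De-anonymization of Sparse Power-Law Graphs: Equal versus Unequal Projection Probabilities

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Ji, Li, Srivatsa and Beyah quantify structural De-Anonymization (DA) through the attack that minimizes the number of mismatched edges between two random projections of a hidden graph. They recommend thinning a graph before release. We ask whether thinning can *help* that attack, and show that it can. We consider Chung–Lu graphs with $n$ users, Pareto weights, degree exponent $2<\tau<3$, constant average degree and constant projection probabilities. First, if the two probabilities differ, every minimizer identifies $\Omega(n)$ users, however small the probabilities are. Second, if they are equal and bounded away from 1, and the projections have sufficiently small average degree, the attack identifies only $o(n)$ users. Third, if they are equal and that degree exceeds a constant depending only on $\tau$, the attack again identifies $\Omega(n)$ users. Thus the failure region lies on the diagonal of the parameter square and contains an initial segment of it. On that segment, randomly deleting any fixed proportion of the edges of either graph, short of all of them, turns failure into success.

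**Keywords:** de-anonymization; graph alignment; power-law graphs; quadratic assignment; non-monotonicity

## 1. INTRODUCTION

Structure based DA matches an anonymized graph $G^a$ to an auxiliary graph $G^u$ on the same users. In the model of Ji et al. [1], which extends [2], the two graphs retain the edges of an underlying graph with probabilities $p_a$ and $p_u$. The reference attack $\mathcal A^*$ returns a scheme of least DA Error (DE), that is, one with the fewest mismatched edges.

Three positions are taken in [1]. Minimizing the DE is regarded as the best attack. The cases $p_a=p_u$ and $p_a\ne p_u$ are reported to behave alike, so only the first is evaluated. Lowering the density of the release, for instance by sampling, is proposed as a defense. The theorems of [1] do not cover heavy-tailed graphs of bounded average degree, although such graphs motivate that work. We therefore ask: *on such graphs, does it matter whether the projection probabilities coincide, and can removing edges make $\mathcal A^*$ stronger?*

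We answer both questions for Chung–Lu graphs with Pareto weights, exponent $2<\tau<3$, constant average degree and constant $p_a,p_u$. Our contributions are as follows.

- For every $p_a\ne p_u$, we prove that $\mathcal A^*$ identifies a positive fraction of the users (Theorem 3).
- For $p_a=p_u$ bounded away from 1, we prove that it identifies a vanishing fraction when the projections are sparse enough (Theorem 1). This holds for every tie-breaking rule, and even if the DE is minimized only to within $o(n)$.
- For $p_a=p_u$, we prove that a large enough constant average degree of the projections restores success, however weak their correlation (Theorem 2). This determines the extent of the failure region up to a factor depending only on $\tau$.
- We deduce that, in the regime of Theorem 1, the publisher helps $\mathcal A^*$ by thinning the release, and the attacker gains by discarding auxiliary data (Corollary 1).

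Section 2 reviews related work and Section 3 gives the model. Section 4 states the results, Section 5 discusses them, and Section 6 concludes. The proofs are in the appendices.

## 2. RELATED WORK

### 2.1 State-of-the-Art Advances

For Erdős–Rényi graphs, minimizing the DE is maximum likelihood estimation, and its guarantees are studied in [2][3][4]. Thresholds for recovering a positive fraction of the users are given in [4][5][6]. For power-law graphs, attacks that start from seed mappings are analyzed in [7][8].

The closest result is due to Vassaux [9]. For Chung–Lu graphs with infinite degree variance, he shows that a positive fraction of the users can be recovered at every $p_a=p_u>0$. His estimator uses balanced loads rather than the DE. Zhu [10] shows that graphs with a common local limit share an almost spanning forest, and uses this to determine the least DE between independent sparse random graphs.

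Unequal densities are considered by Maier and Massoulié [11] for local algorithms on Erdős–Rényi graphs. Lyzinski and Sussman [12] show that the DE can be misleading when the two graphs have *different* distributions.

### 2.2 Remarks

We know of no earlier determination of where DE minimization achieves partial recovery on sparse power-law graphs. Its behavior differs from that of the estimator in [9]. It is also opposite to the effect in [12]: here identical distributions cause the failure, and any difference in density removes it.

Lemmas 1 and 2 are not new. They come from [10, Theorem 3] and [9, Lemma 2], and we include short proofs of the forms we need. The automorphism argument in Appendix B is standard [3][5], as are the peeling technique used there and the universal trees of Appendix D [13]. The new ingredients are the lower bound on the cost of identifying a hub and the two constructions that avoid this cost.

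## 3. SYSTEM MODEL

### 3.1 Data Model

Fix $\tau\in(2,3)$ and $\lambda>0$, and put $\alpha=\tau-2$. The users $V=\{1,\dots,n\}$ have independent weights with $\Pr(w>x)=x^{-1-\alpha}$ for $x\ge1$. Put $d_i=\lambda w_i$ and $w(V)=\sum_i w_i$. Given the weights, the underlying graph $G$ contains each edge independently with probability

$$p_{i,j}=\min\Big\{1,\frac{d_id_j}{\sum_k d_k}\Big\}=\min\Big\{1,\frac{\lambda w_iw_j}{w(V)}\Big\}.$$

This is the independent-edge (Chung–Lu) form of the model in [1]. Its average degree tends to $\lambda\,\mathbb Ew$.

The graphs $A=G^a$ and $B=G^u$ independently retain each edge of $G$ with constant probabilities $p_a,p_u\in(0,1]$. We write $I=A\cap B$, $a=\lambda p_a$ and $b=\lambda p_u$.

### 3.2 DA Attack

An *attack* is a possibly randomized rule that sees $B$ and a uniformly relabelled copy of $A$, and matches their vertices. Undoing the relabelling gives a permutation $\sigma$ of $V$, called a *scheme*. The successfully de-anonymized users are its fixed points $F=F_\sigma$.

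Let $H=H_\sigma=\{e\in A:\sigma(e)\in B\}$ be the graph of *preserved* edges on $V$. Writing $|\cdot|$ for the number of edges of a graph, the DE of [1] is

$$\Psi_\sigma=2\big(|A|+|B|-2|H_\sigma|\big).$$

"With high probability" is abbreviated w.h.p.

- DE minimization **succeeds** if, for some $c>0$, w.h.p. every $\sigma$ with $\Psi_\sigma\le\min\Psi+cn$ has $|F_\sigma|\ge cn$.
- It **fails** if every attack whose output w.h.p. satisfies $\Psi_\sigma\le\min\Psi+o(n)$ has $|F_\sigma|/n\to0$ in probability.

## 4. DA QUANTIFICATION

### 4.1 Preliminaries

For a graph $X$, let $\operatorname{comp}X$ be its number of components. Let $\operatorname{rk}X$ be the number of edges in a maximal forest, and put $\operatorname{cyc}X=|X|-\operatorname{rk}X$. All $o(n)$ estimates hold w.h.p., uniformly over the schemes and vertex sets involved.

We use the standard local limit of $G$ [14, Chapters 2–3]. It is the random tree whose root has weight $w$ and in which a vertex of weight $x$ has $\operatorname{Po}(\lambda x)$ children. Their weights are independent copies of $w^*$, where $\Pr(w^*>x)=x^{-\alpha}$ for $x\geq 1$. Independent marks, such as membership in $A$ and $B$, colors and labels, pass to the limit.

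Thus, for an event almost surely determined by a finite neighborhood and continuous in its weights, the fraction of vertices at which it holds converges in probability to its probability at the root. The average degree also converges, which gives:

**(U)** For every $\varepsilon>0$ there is $\delta>0$ such that w.h.p. any $\delta n$ vertices meet at most $\varepsilon n$ edges of $G$.

**Lemma 1** ([10]). *Let $X,Y$ be possibly dependent random graphs, each with $cn+o(n)$ vertices, that converge locally in probability to the same law on locally finite rooted graphs. Then $\operatorname{rk}X=\operatorname{rk}Y+o(n)$, and a forest of $X$ with $\operatorname{rk}X-o(n)$ edges embeds in $Y$.*

**Lemma 2** (after [9]). *For all schemes $\sigma$:*

*(i) $\operatorname{cyc}H\le\operatorname{cyc}I[F]+o(n)$;*

*(ii) $\operatorname{comp}I[F\cap V']\le\operatorname{comp}H[V']+o(n)$ for every union $V'$ of components of $A$.*

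**Lemma 3.** *If w.h.p. $\max_\sigma|H_\sigma|\ge\operatorname{rk}A+\delta n$ for some $\delta>0$, then DE minimization succeeds.*

These lemmas are proved in Appendix A. They say that, at equal densities, a spanning forest can be preserved without identifying anyone, while only correct mappings can preserve substantially more.

### 4.2 Same Projection Probability

**Theorem 1.** *For every $\tau\in(2,3)$ and $\delta\in(0,1)$ there is $a_0(\tau,\delta)>0$ such that DE minimization fails whenever $p_a=p_u=\wp\le1-\delta$ and $\lambda\wp\le a_0$.*

The proof is in Appendix B. Informally, identifying the hubs of weight about $W$ gains of order $W^{3-\tau}$ edges per hub, namely the common edges between hubs. However, each hub carries small pendant trees of rare shapes, which its copy in the other graph cannot accommodate without breaking a bridge. As the projections become sparse, the exponent in our count of these trees approaches $1/(\tau-1)$. The loss exceeds the gain for every $\tau\in(2,3)$ because

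$$(\tau-1)(3-\tau)=1-(\tau-2)^2<1.$$

In denser projections, rare pendant trees are fewer, and the missing shapes can be cut out of the giant component.

**Theorem 2.** *For every $\tau\in(2,3)$ there is $a_1(\tau)<\infty$ such that DE minimization succeeds whenever $p_a=p_u=\wp$ and $\lambda\wp\ge a_1$.*

The proof is in Appendix C. The condition concerns the density of each projection. It allows the edge correlation $\wp$ to be arbitrarily small.

### 4.3 Different Projection Probabilities

**Theorem 3.** *For every $\tau\in(2,3)$, $\lambda>0$ and $p_a\ne p_u$ in $(0,1]$, DE minimization succeeds.*

The proof is in Appendix D. We split the excess edges of the denser graph into two parts. One part houses all the rare pendant trees, and the other frees the vertices needed to house them.

Together, the theorems show that the failure set $\mathcal F\subseteq(0,1]^2$ satisfies

$$\big\{(\wp,\wp):\wp\le\min\{\tfrac12,\,a_0(\tau,\tfrac12)/\lambda\}\big\}\ \subseteq\ \mathcal F\ \subseteq\ \big\{(\wp,\wp):\wp<a_1(\tau)/\lambda\big\}.$$

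**Corollary 1.** *Under the assumptions of Theorem 1, fix $r\in(0,1)$. DE minimization fails on $(G^a,G^u)$. It succeeds if each edge of one of these graphs is first retained independently with probability $r$.*

Indeed, thinning replaces $(\wp,\wp)$ by $(r\wp,\wp)$ or $(\wp,r\wp)$.

These results do not contradict the theorems of [1]. In our model the largest edge probability is $h=1$ w.h.p., and then the hypotheses of those theorems cannot hold.

## 5. IMPLICATIONS AND DISCUSSION

**Equal probabilities are not representative.** For this model and this attack, they are the only parameters at which failure occurs.

**Thinning can backfire against a fixed attack.** It cannot help an optimal adversary, who could thin the data unaided. By Corollary 1, it can raise the number of users exposed by $\mathcal A^*$ from $o(n)$ to $\Omega(n)$.

**Failure of $\mathcal A^*$ is no evidence of privacy.** In the regime of Theorem 1, an attacker succeeds by discarding half of the auxiliary edges and running the same minimization. In particular, $\mathcal A^*$ is not an optimal attack there.

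**Scope.** The results are asymptotic, and the fractions that our proofs guarantee are very small. They concern global minimization of the DE. We make no claim about running time or about the heuristic ODA of [1].

## 6. CONCLUSION AND FUTURE WORK

On sparse Chung–Lu graphs with Pareto weights and $2<\tau<3$, DE minimization fails only at equal projection probabilities, and it does fail there when they are small. Two questions remain: whether the diagonal has a single sharp transition between the bounds of Theorems 1 and 2, and how the exposed fraction depends on $|p_a-p_u|$.

## APPENDIX

Throughout, $\Gamma_r$ is a sum of $r$ independent unit exponentials, so $\Pr(\operatorname{Po}(s)\ge r)=\Pr(\Gamma_r\le s)$.

## A. PROOFS OF LEMMAS 1–3

**Lemma 1.** Start with singleton cells. In each round, every cell tosses a fair coin. A cell showing tails picks a random outgoing edge, if it has one, and merges along it if the cell at the other end shows heads. The cells, with their merging edges, are trees.

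The expected number of cells that are not whole components is multiplied by at most $3/4$ per round. So after $r$ rounds the forest misses the rank by at most $(3/4)^rn$ in expectation.

For fixed $r$, each cell is determined within a bounded radius. Hence the numbers of cells of each shape in $X$ and $Y$ agree up to $o(n)$. The fraction of vertices in cells larger than $K$ tends to 0 as $K\to\infty$. Match cells by shape and let $r\to\infty$. ∎

**Lemma 2.** For $U\subseteq V\setminus F$, let $e(U)$ count the edges of $H$ with one end in $U$ and the other in $U\cup F$. We first show that, for each $\varepsilon>0$, w.h.p.

$$e(U)\le|U|+\varepsilon n\quad\text{for all }\sigma,U.\tag{1}$$

By (U), for a large constant $K$, at most $\varepsilon n/4$ edges of $G$ meet vertices of weight above $K$. Discard them, losing at most $\varepsilon n/2$ edges of $H$. The remaining graph is dominated by $G(n,C/n)$ and has $O(n)$ edges.

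Suppose (1) fails. Choose $U$ to maximize the remaining count minus $|U|$, and let $J$ be the counted edge set. Then $|J|\ge|U|+\varepsilon n/2$. By maximality, every $U'\subseteq U$ meets at least $|U'|$ edges of $J$.

For $v\in U$, let $t(v)$ be the length of its $\sigma$-cycle if that cycle lies in $U$, and $\infty$ otherwise. Put $t=1$ on $F$, and let $t(e)$ be the larger value at the ends of $e$. The set $U_x=\{v\in U:1/t(v)<x\}$ equals $U$ for $x>1/2$. Therefore

$$\sum_{e\in J}\Big(1-\frac1{t(e)}\Big)-\sum_{v\in U}\Big(1-\frac1{t(v)}\Big)=\int_0^1\big(\#\{e\in J\text{ meeting }U_x\}-|U_x|\big)\,dx\ge\frac{\varepsilon n}4.\tag{2}$$

If $U$ contains $j$ cycles of $\sigma$, the second sum is $|U|-j$. There are at most $6^nn^{|U|-j}$ such triples $(U,F,\sigma|_U)$: mark one vertex in each cycle and list the images of the unmarked vertices.

Under $\sigma$, the set $J$ splits into closed orbits and $r$ maximal open strings $e,\sigma e,\dots$, and $|J\cup\sigma J|=|J|+r$. A closed orbit has length at least $t(e)$ unless its edges join antipodal vertices of a cycle. There are at most $n$ antipodal pairs, so orbits of that kind can be specified in $2^n$ ways. The number $f$ of other closed orbits is at most $\sum_{e\in J}1/t(e)$.

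Specifying first edges and lengths gives $e^{O(n)}\binom{n^2}{r+f}\le e^{O(n)}n^{r+f}$ choices of $J$. The set $J\cup\sigma J$ is present with probability at most $(C/n)^{|J|+r}$. By (2), the union bound is $e^{O(n)}n^{-\varepsilon n/4}\to0$. This proves (1).

Now contract $F$ to one vertex in $H$ and drop loops. Apply (1) to the non-fixed vertices in components that contain a cycle. Since $G$ is locally a tree, it has only $o(n)$ disjoint cycles. So the contracted multigraph becomes a forest after deleting $o(n)$ edges.

After the same deletions in $H$, all cycles lie in $H[F]=I[F]$, and distinct components of $I[F]$ lie in distinct components. Both assertions follow. ∎

**Lemma 3.** If $\Psi_\sigma\le\min\Psi+\delta n$, then $\operatorname{cyc}H\ge|H|-\operatorname{rk}A\ge3\delta n/4$. By Lemma 2(i), $I[F]$ has at least $\delta n/2$ edges. By (U), $|F|=\Omega(n)$. ∎

## B. PROOF OF THEOREM 1

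Here $a=b=\lambda\wp$ is small, and $c,C>0$ depend only on $\tau$. Put $\eta=a^\alpha$ and $k=\lceil1/\eta\rceil$. A vertex is *light* if $aw_v<4k$ and *heavy* otherwise.

### B.1 The Cost of a Correct Mapping

Each heavy vertex $v$ has a length $L$, a function of its weight chosen in B.2. A *pattern* is a vector $\mathbf r\in\{k,\dots,2k\}^L$.

- An *$\mathbf r$-caterpillar* at $v$ consists of a path $vx_1\cdots x_L$ in $A$, with $vx_1\notin B$, together with $r_i$ leaves of $A$ attached to each $x_i$. The $x_i$ have no other edges in $A$. All the $x_i$ and these leaves are light.
- An *$\mathbf r$-host* at $v$ is a path $vy_1\cdots y_L$ in $B$ such that each $y_i$ has at least $r_i$ neighbors in $B$ off the path, of which at most $r_i$ are leaves of $B$.

Apart from $v$, a caterpillar is a component of the light subgraph of $A$, attached to the rest by one edge. Hence distinct caterpillars share no light vertex.

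Let $Y(v)$ count the caterpillars at $v$. Let $Y'(v)$ count the $B$-edges at $v$ that start a host for the pattern of at least one of them. Put

$$\ell(v)=(Y(v)-Y'(v))_+,$$

with $\ell(v)=0$ for light $v$.

**Lemma 4.** *Every scheme satisfies $\sum_{v\in F}\ell(v)\le\operatorname{rk}A+\operatorname{rk}B-2\operatorname{rk}H$.*

*Proof.* At $v\in F$, distinct caterpillars have first edges with distinct images. So at least $\ell(v)$ of them have paths that are not mapped onto hosts of their patterns. Consider one of these.

If one of its edges is not preserved, charge that edge, which is a bridge of $A$. Otherwise, some $\sigma(x_i)$ has more than $r_i$ leaves of $B$ off the path. The edge to one of them is a bridge of $B$ outside $\sigma(H)$, and we charge it.

No edge is charged twice. Each omitted bridge lowers the rank by one. ∎

### B.2 The Cost Is Large

In the limit tree, $s=aw^*$ has density $\alpha\eta s^{-1-\alpha}$ on $[a,\infty)$. A vertex with this parameter has $\operatorname{Po}(s)$ children in $A$, and likewise in $B$.

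**Lemma 5.** *Evaluate $\ell$ at the root of a limit tree whose root weight is $w^*$. Then $\mathbb E[s/(1+\ell)]\to0$ as $a\to0$, uniformly over $\wp\le1-\delta$.*

*Proof.* The probability $q$ that a child is a light leaf of $A$ is $\mathbb E[e^{-s};s<4k]\ge1-C\eta$. The probability $q'$ that a child is a leaf of $B$ is at least $q$. Condition on a heavy root of weight $x$, and put $z=\eta ax\ge4$.

*Caterpillars.* Let $j=1$ for a nonterminal path vertex and $j=0$ for the terminal one. For $k\le r\le2k$, a path vertex with $r$ leaves contributes the factor

$$\mathbb E\Big[s^je^{-s}\frac{(qs)^r}{r!};\,s<4k\Big]=\frac{\alpha\eta q^r}{r!}\int_a^{4k}s^{r+j-1-\alpha}e^{-s}\,ds\ge c\eta k^{j-1-\alpha}.$$

There are at least $\eta^{-L}$ patterns and $\operatorname{Po}((1-\wp)ax)$ root edges in $A\setminus B$. So $Y$ is Poisson, with

$$\mathbb EY\ge\delta z(c\eta^\alpha)^L.\tag{3}$$

*Hosts.* Let $N$ count the off-path children of a path vertex in $B$, and $N'$ the leaves among them. Given $s$,

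$$\Pr(N'\le r\le N)=\Pr(\Gamma_r\le s)-\Pr(\Gamma_{r+1}\le q's).$$

Thus its factor in the expected number of hosts is at most

$$\alpha\eta\,\mathbb E\int_{\Gamma_r}^{\Gamma_{r+1}/q'}s^{j-1-\alpha}\,ds\le\alpha\eta\,\mathbb E\Big[\Gamma_r^{\,j-1-\alpha}\Big(\frac{\Gamma_{r+1}}{q'}-\Gamma_r\Big)\Big]\le C\eta k^{j-1-\alpha}.$$

The last step uses $r(1/q'-1)\le C$. Each pattern therefore has at most $z(C\eta^{1+\alpha})^L$ hosts in expectation. **Define $L$** as the least positive integer for which this bound is at most $1/4$.

The branches behind the $B$-edges at the root are independent of those behind its $(A\setminus B)$-edges. Given the latter, $Y'$ is Poisson with mean at most $Y/4$. Chebyshev's inequality gives $\mathbb E[(1+\ell)^{-1}\mid Y]\le C/(1+Y)$. Since $Y$ is Poisson,

$$\mathbb E(1+\ell)^{-1}\le C/(1+\mathbb EY).$$

Fix $\theta$ with $\alpha/(1+\alpha)<\theta<\alpha$. For small $a$, we have $c\eta^\alpha\ge(C\eta^{1+\alpha})^\theta$. Minimality of $L$ gives $(C\eta^{1+\alpha})^{L-1}\ge1/(4z)$. So (3) yields $\mathbb EY\ge c\delta\eta^\alpha z^{1-\theta}$, with a new $c$.

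Light roots have $z\le8$. Integrating over the root weight,

$$\mathbb E\frac{s}{1+\ell}\le C\eta^\alpha+C\int_4^\infty\frac{\eta^\alpha z^{-\alpha}}{1+c\delta\eta^\alpha z^{1-\theta}}\,dz.$$

The integrand tends to 0 and is bounded by the integrable function $z^{-1-(\alpha-\theta)}/(c\delta)$. Dominated convergence completes the proof. ∎

Choose $a_0$ so that the expectation in Lemma 5 is at most $1/14$ for $a\le a_0$.

### B.3 The Cost Exceeds the Gain

**Lemma 6.** *(i) For all $F\subseteq V$, $\operatorname{cyc}I[F]\le\frac14\sum_{v\in F}\ell(v)+o(n)$.*

*(ii) In the limit tree, the root almost surely lies in no infinite component of $I[\{\ell=0\}]$.*

*Proof.* Let $\ell^-(u)$ be $\ell(u)$ computed in the subtree of $u$. Adding a branch along an $I$-edge at $u$ leaves $Y(u)$ unchanged and raises $Y'(u)$ by at most one. In particular, $\ell(u)\ge\ell^-(u)-1$ if $u$ is the root or its parent edge lies in $I$.

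Put $g(j)=\max\{1,(j-1)/4\}$, so that $g(j-1)\ge(1+j)/7$ for $j\ge0$. Every vertex is *0-alive*. A vertex $u$ is *$(t+1)$-alive* if at least $g(\ell^-(u))$ of its $I$-children are $t$-alive. Let $\omega_t$ be the probability that a child is $t$-alive.

Bound the indicator of being $(t+1)$-alive by the number of $t$-alive $I$-children divided by $g(\ell^-)$. These children form a Poisson process of total rate $\wp s\,\omega_t$. Mecke's formula evaluates the expectation by adding one such branch, which lowers $\ell^-$ by at most one. Hence

$$\omega_{t+1}\le\omega_t\,\mathbb E\frac{\wp s}{g(\ell^--1)}\le7\omega_t\,\mathbb E\frac{s}{1+\ell^-}\le\frac{\omega_t}2.$$

The root has finite expected degree, so its probability of being $t$-alive also tends to 0.

Along an infinite $I$-path from the root with $\ell=0$, we have $g(\ell^-)=1$. The root would then be $t$-alive for every $t$. This proves (ii).

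For (i), peel $I$ in rounds. In each round, delete all vertices $u$ of current degree less than $1+\max\{1,\ell(u)/4\}$. By induction, a vertex in the root's $I$-component that survives $t$ rounds is $t$-alive. By local convergence and (U), after a bounded number of rounds the surviving vertices of the finite graph span at most $\varepsilon n$ edges.

Order the vertices by deletion time, with the survivors last. A deleted vertex $u$ has at most $1+\ell(u)/4$ later neighbors. In $I[F]$, remove the edges between survivors, and at each deleted vertex remove all but one of its edges to later vertices. What remains is a forest. Since $\varepsilon$ is arbitrary, (i) follows. ∎

### B.4 Completion of the Proof

Let $\Psi_\sigma\le\min\Psi+o(n)$. By Lemma 1, $\operatorname{rk}B=\operatorname{rk}A+o(n)$ and $|H|\ge\operatorname{rk}A-o(n)$. Lemmas 4, 2(i) and 6(i) give

$$\sum_{v\in F}\ell(v)\le2\operatorname{cyc}H+o(n)\le\frac12\sum_{v\in F}\ell(v)+o(n).$$

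Hence both $\sum_{v\in F}\ell(v)$ and $\operatorname{cyc}H$ are $o(n)$. It follows that $\operatorname{comp}H\le\operatorname{comp}A+o(n)$.

Let $V_K$ be the union of the components of $A$ with more than $K^2$ vertices. Every other component of $A$ contains a component of $H$, so $\operatorname{comp}H[V_K]\le n/K^2+o(n)$. By Lemma 2(ii), the same bound holds for $I[F\cap V_K]$. By (U), it still holds after deleting the $o(n)$ vertices of $F$ with $\ell>0$. Therefore

$$|F\cap V_K|\le\frac nK+\#\{v\text{ in components of }I[\{\ell=0\}]\text{ with more than }K\text{ vertices}\}+o(n).$$

By Lemma 6(ii), this is at most $\varepsilon n$ w.h.p. when $K$ is large.

Finally, condition on $A$, $B$ and the attacker's view. The secret relabelling is uniform on a coset of $\operatorname{Aut}(A)$. So a vertex is identified with probability at most the reciprocal of the size of its orbit. Thus $\mathbb E|F\setminus V_K|$ is at most the number of rooted connected graphs on at most $K^2$ vertices, which does not depend on $n$. ∎

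## C. PROOF OF THEOREM 2

### C.1 Hubs and Twigs

This subsection applies to every $a>0$ and is also used in Appendix D. Constants may now depend on all the model parameters unless stated otherwise.

Let $W$ be a large constant and put $m=W^{-\alpha}$. The *hubs* are $S=\{v:W\le w_v<2W\}$. Call a count *negligible* if, for every $\varepsilon>0$ and all large $W$, it is w.h.p. at most $\varepsilon m^2n$. We have

$$|I[S]|=\Theta(m^2n),\qquad |S|=\Theta(mn/W).\tag{4}$$

Since $\alpha<1$, the count $|S|$ is negligible.

In the limit tree, a branch of $A-S$ is a Galton–Watson tree. As $W\to\infty$, its offspring law converges to $\operatorname{Po}(aw^*)$, which has infinite mean. If the branch has exactly $j$ vertices, then its first $j$ offspring numbers sum to less than $j$. By Chernoff's bound, this has probability at most $e^{-\beta j}$, for some $\beta>0$ and all large $W$. For large $a$ we take $\beta=a/4$, because the offspring law dominates $\operatorname{Po}(a/2)$.

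Put $L=\lceil\beta^{-1}\log W\rceil$ and $\gamma=\min\{\beta/20,1/5\}$.

A *twig* is a tree component of $A-S$ with at most $L$ vertices and at least one edge to $S$. Choose one such edge, its *stalk*, using independent uniform edge labels. The ends of the stalk are the twig's *owner* in $S$ and its *root*. Its *type* is its rooted shape.

The other components of $A-S$ adjacent to $S$ number $O(me^{-\beta L}n)+o(n)$, which is negligible. Thus, if $A^\circ$ is obtained from $A$ by deleting $S$ and all twigs,

$$\operatorname{comp}A^\circ\le\operatorname{comp}A+\text{negligible}.\tag{5}$$

Suppose a scheme preserves, with negligible exceptions, the edges of $I[S]$, a maximal forest of $A^\circ$, and all twigs with their stalks. By (4) and (5), it has

$$|H|\ge n-|S|-\operatorname{comp}A^\circ+|I[S]|-\text{negligible}\ge\operatorname{rk}A+cm^2n.\tag{6}$$

By Lemma 3, constructing such a scheme proves success.

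In the limit tree, a hub of weight $x$ owns independent Poisson numbers of twigs of the various types $T$. Their means are $axq_T$, where $\sum_{|T|=j}q_T\le e^{-\beta j}$ and $|T|$ counts vertices. Call $T$ *small* if $|T|\le(\log W)/10$. There are at most $4^{(\log W)/10}\le W^{0.14}$ small types.

Call a hub *regular* if its count of each small type is within $W^{0.6}$ of $axq_T$, and it owns at most $W^{1-\gamma}/2$ other twigs. The latter count has mean $O(W^{1-2\gamma})$. By Poisson tail bounds, only $O(W^{-10}n)$ hubs are irregular.

By Cauchy–Schwarz, any $O(W^{-10}n)$ hubs meet $O(W^{-4}n)$ edges. This remains negligible after multiplication by $L$, so such sets of hubs may be ignored.

### C.2 Supplying the Missing Twigs

Let $a=b$ be large, so that all twig types are small. Color each non-hub red with probability $1/a$, and blue otherwise. Make the following definitions in each of $A$ and $B$.

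A blue vertex is *anchored* if its blue component has more than $W^2$ vertices. A *spare* is a tree component of the red subgraph that has at most $L$ vertices, an edge to $S$ and a blue neighbor, and all of whose blue neighbors are anchored. Spares receive stalks, owners and types as twigs do. They are disjoint from each other and from the twigs.

We bound the number of spares from below in the limit tree. For large $a$, a blue branch is finite with probability at most $\sum_{j\ge1} e^{-aj/4}\le1/a$. For large $W$, a red vertex of weight $y$ therefore has independent Poisson numbers of:

- red children, with mean in $[y/2,y]$;
- hub children and unanchored blue children, with total mean at most $2y$;
- anchored blue children, with mean at least 1.

Restrict to $y\in[j+1,j+2]$, where $j\le L$. With probability at least $c_0^{j+1}$, the vertex has exactly $j$ red children, no child of the second kind, and some child of the third kind. Here $c_0>0$ depends only on $\tau$.

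Multiply these bounds over the vertices of $T$. A hub owns a Poisson number of spares of type $T$, with mean at least $\frac12Wc_0^{2L}$. Since $L\le(4/a)\log W+1$, this exceeds $W^{0.9}$ once $a\ge a_1(\tau)$ and $W$ is large.

Thus all but $O(W^{-10}n)$ hubs are regular in both graphs and own at least $2W^{0.6}$ spares of each type in each graph. For each such hub and each type, equalize the two twig counts by promoting spares in the deficient graph, chosen by their labels.

Now form $A^\circ$ and $B^\circ$ by deleting $S$, the twigs and the promoted spares. Every component created by deleting spares contains an anchored vertex. There are at most $n/W^2$ such components, so (5) still holds.

The construction is local and symmetric in the exchangeable pair $(A,B)$. Hence Lemma 1 applies to $A^\circ$ and $B^\circ$. Use its embedding, fix $S$, and match twigs and promoted spares by owner and type. Any extension to a permutation satisfies (6). ∎

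## D. PROOF OF THEOREM 3

Inverting a scheme preserves its DE and its fixed points, so assume $a<b$. Put $\epsilon=(b-a)/2$ and use the notation of C.1.

A *Poisson graph of intensity $t$* has, given the weights, independent $\operatorname{Po}(tw_iw_j/w(V))$ edge multiplicities. Put $x_{ij}=\lambda w_iw_j/w(V)$. Dominated convergence gives $\sum_{i<j}\min\{x_{ij},x_{ij}^2\}=o(n)$.

So $B$ can be coupled, up to $o(n)$ edges, with the sum $B_0+B_1+B_2$ of conditionally independent Poisson graphs of intensities $a,\epsilon,\epsilon$. Likewise, a Poisson graph of intensity $a$ has the same weighted local limit as $A$. We do not use any independence between $A$ and the $B_i$.

### D.1 Reserving Room at Each Hub

Let $\mathcal U_1$ be a single vertex. Let the root of $\mathcal U_L$ have child subtrees $\mathcal U_{\lfloor(L-1)/j\rfloor}$ for $1\le j<L$. By induction, $\mathcal U_L$ contains every rooted tree on at most $L$ vertices, root to root.

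Its degrees are at most $L$. Its order satisfies $u(L)\le2L^2u(\lfloor L/2\rfloor)$, so $u(L)=e^{O(\log^2L)}=W^{o(1)}$.

Put $M=W^{\gamma/10}$ and $R=\{v:M\le w_v<2M\}$. For each hub, we seek $\lceil W^{1-\gamma}\rceil$ copies of $\mathcal U_L$ in $B_1[R]$ whose roots are adjacent to that hub in $B_1$. All copies must be disjoint. This uses at most $\zeta n$ vertices, where

$$\zeta=mW^{-\gamma+o(1)}.$$

That is less than half of $|R|=\Theta(M^{-1-\alpha}n)$.

Embed the copies greedily. For each hub, and then for each embedded vertex, reveal its $B_1$-edges to the unused part of $R$. No pair is revealed twice. The expected supply of neighbors is at least $cWM^{-\alpha}$ for a hub and at least $cM^{1-\alpha}$ for a vertex of $R$. These exceed the respective demands, $\lceil W^{1-\gamma}\rceil$ and $L$, by a power of $W$.

Chernoff's bound shows that each hub fails with conditional probability at most $W^{-10}$. So only $O(W^{-10}n)$ hubs fail. Let $Z$ be the set of all used vertices. It depends only on the weights and $B_1$.

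### D.2 Freeing the Reserved Vertices

**Lemma 7.** *There are a Poisson graph $A'$ of intensity $a$ and a permutation $\rho$ with the following properties. All but negligibly many edges of $A'$ are mapped by $\rho$ to edges of $B_0+B_2$ that avoid $Z$. The hubs moved by $\rho$ meet negligibly many edges of $G$.*

*Proof.* Let $X_0$ contain each vertex independently with probability $\xi=mW^{-\gamma/2}$. Put $X=X_0\setminus Z$ and $D=X\cup Z$.

Generate the edges of $B_0+B_2$ from $x\in X$ to $V\setminus D$ as follows. Make $k_x\sim\operatorname{Po}((a+\epsilon)w_x)$ independent draws from the law $w_\cdot/w(V)$ on $V$, and ignore draws in $D$. Independently, sample demands $k'_y\sim\operatorname{Po}(aw_y)$ for $y\in D$.

Since $\Pr(\operatorname{Po}(tw)\ge k)=\mathbb E\min\{1,(t/\Gamma_k)^{1+\alpha}\}$, for every $k\ge1$ we have

$$\Pr(\operatorname{Po}((a+\epsilon)w)\ge k)-\Pr(\operatorname{Po}(aw)\ge k)\ge\big((a+\epsilon)^{1+\alpha}-a^{1+\alpha}\big)\,\mathbb E[\Gamma_k^{-1-\alpha};\Gamma_k\ge b]\ge ck^{-2}.$$

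For a vertex of $Z$, both Poisson tail probabilities are at most $CM^2/k^2$, by Markov's inequality. Compare the counts first on $X_0$ and then correct for $Z$. For each fixed $k$, this gives

$$\#\{x\in X:k_x\ge k\}-\#\{y\in D:k'_y\ge k\}\ge\frac{(c\xi-C\zeta M^2)n}{k^2}-o(n).$$

The right side is positive for large $W$, since $\zeta M^2=mW^{-0.8\gamma+o(1)}$.

Choose a constant $K=K(W)$ so large that the demands exceeding $K$ have negligible sum. By sorting, w.h.p. there is an injection

$$\rho:\{y\in D:1\le k'_y\le K\}\to X\quad\text{with}\quad k_{\rho(y)}\ge k'_y.$$

Choose it using only the counts. If none exists, use the empty injection. Extend it to a permutation of $D$, and by the identity outside $D$.

Define $A'$ to equal $B_0$ on $V\setminus D$. Give each $y$ in the domain of the injection the first $k'_y$ draws of $\rho(y)$. Give every other $y\in D$ its $k'_y$ draws afresh. In both cases ignore draws in $D$. Finally, sample the edges inside $D$ afresh at intensity $a$. The draws are independent of the counts, so $A'$ has exactly the required law.

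Every edge of $A'$ that was not sampled afresh is mapped to an edge of $B_0+B_2$ avoiding $Z$. The fresh edges come from demands above $K$ or lie inside $D$. The latter number $O((\xi+M\zeta)^2n)$, which is negligible.

The moved hubs lie in $X_0$, which is independent of $G$. They meet $O(\xi mn)$ edges, which is also negligible. ∎

### D.3 Assembling the Scheme

Define twigs and $(A')^\circ$ for $A'$ as for $A$. Pair twigs of $A$ and $A'$ with the same owner and type as far as possible. Call the remaining twigs of $A$ *surplus*. A hub that is regular in both graphs owns at most

$$2W^{0.74}+\tfrac12W^{1-\gamma}\le W^{1-\gamma}$$

surplus twigs.

The two graphs have the same number of twigs of each type, up to $o(n)$. So all but $o(n)$ surplus twigs can be paired with remaining twigs of $A'$ of the same type, regardless of owner.

Combine these pairings with the identity on $S$ and the embedding from Lemma 1 for $A^\circ$ and $(A')^\circ$. Extend the result to a permutation $\varphi$, and put $\sigma_1=\rho\circ\varphi$.

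Consider the forest from Lemma 1, the edges inside twigs, and the stalks of non-surplus twigs. By Lemma 7, $\sigma_1$ maps all but negligibly many of these edges to edges of $B_0+B_2$ avoiding $Z$. Call the edges so mapped *secured*. No secured edge meets $\sigma_1^{-1}(Z)$, and none joins a surplus twig to a vertex outside it.

Now consider each hub that is regular in both graphs, is fixed by $\rho$, and received its copies of $\mathcal U_L$. Remap its surplus twigs into distinct copies, root to root. Keep $\sigma_1$ on every other vertex outside $\sigma_1^{-1}(Z)$, and complete the map to a permutation $\sigma$.

The remapped twigs and their stalks are preserved through $B_1$. All secured edges outside those twigs remain preserved. Every hub fixed by $\rho$ is fixed by $\sigma$, so all but negligibly many edges of $I[S]$ are preserved. The hubs excluded from the remapping account for negligibly many stalks.

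Hence $\sigma$ satisfies (6), and Lemma 3 completes the proof. ∎
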